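\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\DeclareMathOperator{\clip}{clip}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Strategic Repayment at Low Temperature:\\
When Sparsemax Sampling Destroys a Strict Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ek-graphon} shows that a strict freeze and strict full payment on a bounded graphon survive Sparsemax--Dirichlet sampling at fixed temperature, however slowly the concentration diverges. We determine how far the temperature can be lowered for $n$ identical banks and a smooth translation-invariant kernel on the circle with one nondegenerate peak at a Diophantine offset. The graphon has both equilibria, with the same strict margins, at every temperature. Let the temperature $\tau$ vanish while the concentration and the number of creditors per bank diverge. Both equilibria then survive in aggregate, throughout their coexistence range, if and only if $\tau\gg(\log n/n)^3$. This corresponds to many more than $\log n$ creditors. With $o(\log n)$ creditors, aggregate repayment tends to zero in every equilibrium when free liquidity is below $\min\{\nu/2,\nu/(1+\nu)\}$, where $\nu$ is the reserve response to missed receipts. It tends to one above the larger of these two numbers, and both equilibria survive strictly between them. In the outer ranges, except at countably many liquidity levels, the transition in the creditor count is sharp and its constant is given by an entropy minimisation.

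\smallskip\noindent
(JEL C72, D85, E42, G21)

\noindent\textit{Keywords:} directed graphons, strategic repayment, Sparsemax, equilibrium selection, nucleation, sharp thresholds.
\end{abstract}

\section{Introduction}

A stress tester who wants a sparse network can thin a dense one in two ways. In the sampler of \citet{ek-graphon}, a low Dirichlet concentration places most of a bank's debt with a few randomly chosen creditors. A low Sparsemax temperature places it with the creditors whose fitted scores are highest. At fixed temperature, El Kaissi proves that a strict freeze and strict full payment both have nearby finite equilibria whenever the concentration diverges. He also proposes choosing the temperature to match observed creditor counts. A fixed temperature gives each of $n$ banks order $n$ creditors, so matching a sparse network sends the temperature to zero.

How low can the temperature go before a strict equilibrium is lost? We answer this for identical banks and smooth translation-invariant kernels on the circle whose single nondegenerate peak lies at a Diophantine offset. The graphon's two corner equilibria, and their margins, are the same at all temperatures. We let the concentration and the number of creditors per bank diverge, so that almost every bank's claims approach their graphon value. Corollary~\ref{cor:rate} shows that both corners survive throughout the coexistence range exactly when banks have many more than $\log n$ creditors.

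With $o(\log n)$ creditors, the error can be as large as the model allows. On an interval of liquidity levels, full payment is a strict graphon equilibrium while aggregate repayment tends to zero in \emph{every} sampled equilibrium. No Dirichlet noise is needed. Somewhere in the sample, too many banks share the same debtors. Each receives little and pays little. Their own creditors hold large claims on them, miss large receipts and stop paying. The stoppage then spreads to almost the whole economy.

Theorem~\ref{thm:main} identifies when this happens, and when the freeze is destroyed in the same way. Two explicit liquidity cutoffs decide whether a local change can start and whether it can spread. When it can do both, the equilibrium disappears at a critical multiple of $\log n$ creditors. Our upper and lower bounds on this multiple agree at all but countably many liquidity levels.

\paragraph{Related literature.}
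The settlement game is due to \citet{ek-finite}. Its graphon extension and the sampler, which uses the projection of \citet{ma}, are due to \citet{ek-graphon}. Our results concern vanishing temperatures, which his convergence theorems do not cover.

Local interaction spreads the risk-dominant action in coordination games \citep{ellison,morris}, and a random initial configuration can start the process \citep{lv}. The closest economic result is that of \citet{peski}. He constructs undirected two-dimensional lattices on which rare clusters of payoff shocks select essentially one outcome. Here payoffs are deterministic, links are directed, and the sampler supplies the rare event. We also locate the critical degree, and find a range in which the corner that loses the contagion contest survives because its rival cannot get started.

The closest probabilistic work treats bootstrap percolation on random geometric graphs of logarithmic degree \citep{bs,frs}. Falgas-Ravry and Sarkar analyse that model on the circle. On the two-dimensional torus they determine when a large outbreak spreads, give a variational condition for one to appear, and conjecture its necessity. We follow their separation of seeding from growth, and prove matching bounds for a different model. Our proofs also adapt comparison methods for monotone recursions \citep{weinberger}, the contour argument for oriented percolation \citep{durrett}, and the merging and isolation of defects used by \citet{al} and \citet{gacs}.

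\section{The settlement model at low temperature}

\subsection{Early repayment}

Each bank owes one unit, and bank $j$ owes the share $\Pi_{ji}$ to bank $i$. Banks have common opening liquidity $e$ and baseline reserve target $h$. The target rises by $\nu>0$ per unit of missed receipts. Call $a=e-h$ \emph{free liquidity}. If $s\in[0,1]^n$ lists the fractions repaid early, the best response in \citet[Proposition~1]{ek-graphon} is
\begin{equation}\label{eq:B}
 B_i(s)=\clip\Big(a+\sum_j\Pi_{ji}\big((1+\nu)s_j-\nu\big)\Big),
 \qquad \clip(u)=\min\{1,\max\{0,u\}\}.
\end{equation}
Equilibria are the fixed points of $B$. The map is continuous and preserves order, so iteration from $\mathbf 0$ and $\mathbf 1$ gives least and greatest equilibria $s^-$ and $s^+$. Their aggregate repayment rates are $\RR_n^\pm=n^{-1}\sum_is_i^\pm$.

We assume $0<a<\nu$. Every such $a$ is compatible with $e\ge1$, in which case mechanical clearing pays in full on every network.

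\subsection{The kernel and the sampler}

Types lie on the circle $\T=\R/\Z$ and the kernel is $P(x,y)=f(y-x)$. We maintain the following assumption.

\medskip\noindent\textbf{Assumption K.}
\emph{The function $f$ is a $C^2$ probability density on $\T$ with a unique maximiser $\alpha$, and $f''(\alpha)<0$. For some $c_0,D>0$, the distance from $q\alpha$ to $\Z$ is at least $c_0q^{-D}$ for all integers $q\ge1$.}
\medskip

The Diophantine condition holds for almost every $\alpha$. An example is $f(u)=1+\frac12\cos2\pi(u-\alpha)$ with $\alpha=(\sqrt5-1)/2$. This is a phase shift of the cosine scores in Appendix~E of \citet{ek-graphon}, with every type active.

The sampler draws independent uniform types $x_1,\dots,x_n$. At temperature $\tau\in(0,1]$, debtor $j$ has Sparsemax weights
\begin{equation}\label{eq:w}
 w_{ji}=\Big[\frac{f(x_i-x_j)}{\tau S_j}-\vartheta_j\Big]_+\quad(i\ne j),
 \qquad S_j=\sum_{l\ne j}f(x_l-x_j),
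\end{equation}
where $w_{jj}=0$ and $\vartheta_j$ makes the row sum to one. Given the types, the rows of $\Pi$ are independent. Row $j$ is Dirichlet with parameters $\gamma w_{ji}$ on its positive support. The case $\gamma=\infty$ means $\Pi=w$.

The population target is $P_\tau(x,y)=[f(y-x)/\tau-\theta_\tau]_+$, with $\theta_\tau$ chosen to give unit row mass. By translation invariance every type also has unit claims. The unclipped graphon response is therefore $a-\nu$ at the freeze and $1+a$ at full payment. Both are equilibria at every temperature, with margins $\nu-a$ and $a$. For fixed $\tau$ and any $\gamma_n\to\infty$, Theorem~6 of \citet{ek-graphon} gives finite equilibria converging to each in $L^2$. Hence
\begin{equation}\label{eq:both}
 \RR_n^-\longrightarrow0\quad\text{and}\quad\RR_n^+\longrightarrow1
 \qquad\text{in probability}.
\end{equation}

\subsection{The cost of a seed}

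Define
\begin{equation}\label{eq:scale}
 \sigma_n=\Big(\frac{3\tau_n}{2|f''(\alpha)|}\Big)^{1/3},\qquad m_n=n\sigma_n .
\end{equation}
When $\tau_n\to0$ and $m_n\to\infty$, a typical debtor of type $x$ owes about $2m_n$ banks, located within about $\sigma_n$ of $x+\alpha$. Banks near $z$ thus pay banks near $z+\alpha$, which pay banks near $z+2\alpha$. Measured in units of $\sigma_n$, these neighbourhoods form a sequence of layers, each a copy of $\R$.

An \emph{environment} is a sequence $\rho=(\rho_t)_{t\ge0}$ of nonnegative locally integrable functions on $\R$, with $\rho_t(y)=1$ outside a bounded set of pairs $(t,y)$. It records the density of banks in each layer relative to the mean. Its cost is
\[
 H(\rho)=\sum_t\int_\R(\rho_t\log\rho_t-\rho_t+1)\,dy .
\]
The local form of Sparsemax is $k_{\rho_t}(x,y)=[\lambda_t(x)-\frac34(y-x)^2]_+$, where $\lambda_t(x)$ solves $\int k_{\rho_t}(x,y)\rho_t(y)\,dy=1$. Repayment passes through the layers according to
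\begin{equation}\label{eq:rec}
 v_t(y)=\clip\Big(a+\int_\R k_{\rho_t}(x,y)\big((1+\nu)v_{t-1}(x)-\nu\big)\rho_{t-1}(x)\,dx\Big).
\end{equation}
Call $\rho$ a \emph{seed} if, starting from $v_0\equiv1$, the profile $v_t$ eventually vanishes on each bounded interval. Let $J^+(a)$ be the infimum of the costs of seeds. Define $J^-(a)$ in the same way with zero and one exchanged. Put
\[
 \underline a=\min\Big\{\frac\nu2,\frac\nu{1+\nu}\Big\},\qquad
 \overline a=\max\Big\{\frac\nu2,\frac\nu{1+\nu}\Big\}.
\]

\begin{proposition}[Seed costs]\label{prop:cost}
The function $J^+$ is finite, positive and nondecreasing on $(0,\underline a)$, and $J^+(a)=O(a^2)$ as $a\downarrow0$. The function $J^-$ is finite, positive and nonincreasing on $(\overline a,\nu)$.
\end{proposition}

The costs depend only on $a$ and $\nu$. We write $J^\pm(a-)$ and $J^\pm(a+)$ for their one-sided limits. By monotonicity these agree at all but countably many $a$.

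\section{Which equilibria survive cooling?}

\subsection{The phase diagram and the threshold}

\begin{theorem}[Survival and loss of the strict corners]\label{thm:main}
Let Assumption~K hold and let $0<a<\nu$. Suppose $\tau_n\to0$, $\gamma_n\to\infty$, $m_n\to\infty$ and $m_n/\log n\to c\in[0,\infty]$. The value $\gamma_n=\infty$ is allowed. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $a>\underline a$, then $\RR_n^+\to1$.
\item[(ii)] If $a<\underline a$, then $\RR_n^+\to0$ when $cJ^+(a+)<1$, and $\RR_n^+\to1$ when $cJ^+(a-)>1$.
\item[(iii)] If $a<\overline a$, then $\RR_n^-\to0$.
\item[(iv)] If $a>\overline a$, then $\RR_n^-\to1$ when $cJ^-(a-)<1$, and $\RR_n^-\to0$ when $cJ^-(a+)>1$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} displays the case $c=0$. In its first and third rows, all sampled equilibria converge in $L^2$ to a single corner.

\begin{table}[ht]
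\centering
\caption{Limiting repayment when $m_n\to\infty$ and $m_n=o(\log n)$}\label{tab}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Graphon, every $\tau$}&\multicolumn{2}{c}{Sampled network}\\
Free liquidity&Least&Greatest&Least&Greatest\\
\midrule
$0<a<\underline a$&0&1&0&0\\
$\underline a<a<\overline a$&0&1&0&1\\
$\overline a<a<\nu$&0&1&1&1\\
\bottomrule
\end{tabular}
\end{table}

The cutoff $\nu/2$ governs growth. At the boundary between a frozen region and a paying region, a bank receives half its claims. It pays less than one half exactly when $a<\nu/2$, and the frozen region then advances.

The cutoff $\nu/(1+\nu)$ governs seeding. If a bank's debtors pay this fraction, their cash exactly offsets the rise in its reserve target. It then pays $\clip(a)$ whatever its claims. When $a>\nu/(1+\nu)$, no arrangement of banks can take the greatest equilibrium below that fraction. When $a<\nu/(1+\nu)$, one sufficiently crowded layer freezes its creditors.

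A corner is lost only if its rival can both start and grow. A configuration of cost $H$ occurs at a given location with probability about $e^{-m_nH}$, and there are $n^{1-o(1)}$ locations. This accounts for the threshold $cJ=1$. Below it, a percolation argument carries one seed past the irregular parts of the sample. Above it, we show that those parts form isolated clusters, each of whose effects ends within a bounded number of layers.

\begin{corollary}[The admissible rate of cooling]\label{cor:rate}
Let Assumption~K hold, fix $\nu>0$, and suppose $\tau_n\to0$, $n^3\tau_n\to\infty$ and $\gamma_n\to\infty$. Then \eqref{eq:both} holds for every $a\in(0,\nu)$ if and only if $\tau_n(n/\log n)^3\to\infty$.
\end{corollary}

\subsection{Two examples}

\paragraph{Complete selection.}
Take the shifted cosine kernel, $\nu=1$, $\gamma_n\to\infty$ and $\tau_n=\frac{4\pi^2}3(c\log n/n)^3$ with $c>0$. Then $m_n=c\log n$ and $\underline a=\overline a=1/2$. For all but countably many $a\in(0,1)$ there is a critical $c_*(a)\in(0,\infty)$, equal to $1/J^+(a)$ or $1/J^-(a)$. For $c>c_*$ both corners survive. For $c<c_*$ every equilibrium tends to the freeze if $a<1/2$, and to full payment if $a>1/2$. The critical constant is the same for all diverging concentrations, and it grows at least as fast as $a^{-2}$ when $a\downarrow0$.

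\paragraph{Equal exposure concentration, opposite predictions.}
Fix $a<\underline a$ and let $d_n\to\infty$ with $d_n=o(\log n)$. With $\tau=1$ and $\gamma_n=d_n$, the Dirichlet moments give a row's squared-share sum a conditional mean of $(1+o(1))/d_n$. By \eqref{eq:both}, $\RR_n^+\to1$. With $\gamma=\infty$ and $m_n=3d_n/5$, a typical row has squared-share sum asymptotic to $m_n^{-1}\int_{-1}^1\frac9{16}(1-u^2)^2du=1/d_n$. By Theorem~\ref{thm:main}, $\RR_n^+\to0$. The two designs share the fitted kernel, the bank parameters and this measure of concentration. Their best-case repayment rates differ by $100$ percentage points in the limit.

\section{Conclusion}

For the kernels studied here, the persistence of strict corners extends to temperatures well above $(\log n/n)^3$ and fails at that scale. Diverging creditor counts and strict margins do not suffice, because Sparsemax makes similar banks share counterparties. A temperature calibrated to creditor counts can therefore remove an equilibrium from a stress test.

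We have not computed $J^\pm$ in closed form or proved that they are continuous. The critical cases of Theorem~\ref{thm:main}, non-Diophantine offsets and heterogeneous banks are not covered.

\begin{thebibliography}{99}\small
\bibitem[Aizenman and Lebowitz(1988)]{al} M.~Aizenman and J.~L. Lebowitz. Metastability effects in bootstrap percolation. \emph{Journal of Physics A}, 21, 1988.
\bibitem[Bradonji\'c and Saniee(2012)]{bs} M.~Bradonji\'c and I.~Saniee. Bootstrap percolation on random geometric graphs. arXiv:1201.2953, 2012.
\bibitem[Durrett(1984)]{durrett} R.~Durrett. Oriented percolation in two dimensions. \emph{Annals of Probability}, 12, 1984.
\bibitem[El Kaissi(2026a)]{ek-finite} H.~El Kaissi. Strategic repayment and latent fragility in financial networks: Why banks delay payments they can make. arXiv:2611.21262, 2026.
\bibitem[El Kaissi(2026b)]{ek-graphon} H.~El Kaissi. Strategic repayment on graphons: Which payment freezes survive network sampling. arXiv:2611.38328, 2026.
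\bibitem[Ellison(1993)]{ellison} G.~Ellison. Learning, local interaction, and coordination. \emph{Econometrica}, 61, 1993.
\bibitem[Falgas-Ravry and Sarkar(2021)]{frs} V.~Falgas-Ravry and A.~Sarkar. Bootstrap percolation in random geometric graphs. arXiv:2110.12166, 2021.
\bibitem[G\'acs(2001)]{gacs} P.~G\'acs. Reliable cellular automata with self-organization. \emph{Journal of Statistical Physics}, 103, 2001.
\bibitem[Lee and Valentinyi(2000)]{lv} I.~H. Lee and \'A.~Valentinyi. Noisy contagion without mutation. \emph{Review of Economic Studies}, 67, 2000.
\bibitem[Marchal and Arbel(2017)]{marchal} O.~Marchal and J.~Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electronic Communications in Probability}, 22, 2017.
\bibitem[Martins and Astudillo(2016)]{ma} A.~Martins and R.~Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. \emph{ICML}, 2016.
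\bibitem[Morris(2000)]{morris} S.~Morris. Contagion. \emph{Review of Economic Studies}, 67, 2000.
\bibitem[P\c{e}ski(2021)]{peski} M.~P\c{e}ski. Fuzzy conventions. arXiv:2108.13474, 2021.
\bibitem[Weinberger(1982)]{weinberger} H.~F. Weinberger. Long-time behavior of a class of biological models. \emph{SIAM Journal on Mathematical Analysis}, 13, 1982.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

We drop the subscript $n$ from $\tau,\sigma,m,\gamma$. ``With high probability'' means with probability tending to one.

\subsection{A symmetric family and the uniform line}

We treat the responses
\[
 B_i(s)=\clip\Big(a+\sum_j\Pi_{ji}(gs_j-b)\Big),\qquad g>1,\quad 0<b<g,\quad 1+b-g<a<b,
\]
with $gv-b$ in place of $(1+\nu)v-\nu$ in \eqref{eq:rec}. Every liquidity level below is taken in this range. Put
\[
 a_F=b-\frac{g-1}2,\qquad a_S=\frac bg,\qquad s_a=\frac{b-a}{g-1}.
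\]
The model \eqref{eq:B} has $(g,b)=(1+\nu,\nu)$, $a_F=\nu/2$ and $a_S=\nu/(1+\nu)$. The substitution $s\mapsto1-s$ sends $(a,b,a_F,a_S)$ to $(1-a,g-b,1-a_F,1-a_S)$ and exchanges the extremal equilibria. It therefore suffices to study $s^+$ and $J=J^+$, with $\underline a=\min\{a_F,a_S\}$.

Let $k(u)=\frac34(1-u^2)_+$. Where the densities equal one, \eqref{eq:rec} applies the map $F_av=\clip(a-b+g\,k*v)$ to measurable $v:\R\to[0,1]$. This map preserves order and has range of dependence one. It takes a constant below $s_a$ to zero, and a constant above $s_a$ to one, in finitely many steps. Since $\int(k')_+=\int(k')_-=3/4$, the function $k*v$ is $1$-Lipschitz, and $F_av$ is $g$-Lipschitz.

\begin{lemma}[Growth and recovery]\label{lem:line}
Let $a_1<a_F$.
\begin{enumerate}
\item[(a)] There is an integer $T\ge1$ such that $F_{a_1}^Tv=0$ on $[-T-2,T+2]$ whenever $v=0$ on $[-T,T]$.
\item[(b)] For $a_2>a_1$ there is an integer $T'$ such that, for every $v$, either $F_{a_2}^{T'}v\equiv1$ or $F_{a_1}^tv$ eventually vanishes on each bounded interval.
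\end{enumerate}
\end{lemma}

\begin{proof}
Take $a'>a_1$, put $r=(a'-a_1)/g$, and let $E_rv(y)=\inf_{|x-y|\le r}v(x)$. The Lipschitz bound gives $F_{a_1}v\le E_rF_{a'}v$. Order preservation and translation invariance give $F_{a_1}E_Rv\le E_RF_{a_1}v$ for all $R$. By induction, $F_{a_1}^tv\le E_{rt}F_{a'}^tv$. As $s_{a'}<s_{a_1}$, there is a $t_0$, independent of $v$ and $t$, such that
\begin{equation}\label{eq:dilate}
 F_{a'}^tv(y_0)\le s_{a'}\quad\Longrightarrow\quad
 F_{a_1}^{t+t_0}v(y)=0\ \text{ for }|y-y_0|\le rt-t_0 .
\end{equation}

For (a), take $a'=a_F$ and $v^0=\mathbf1_{(0,\infty)}$. The map $F_{a_F}$ commutes with $v\mapsto1-v(-\,\cdot)$, so $F_{a_F}^tv^0(0)=1/2=s_{a_F}$ for $t\ge1$. By \eqref{eq:dilate}, the nondecreasing function $F_{a_1}^Tv^0$ vanishes on $(-\infty,2]$ for some $T$. If $v=0$ on $[-T,T]$, then $v\le v^0(\cdot-T)$ on $[-T,\infty)$. That half-line determines $F_{a_1}^Tv$ on $[0,\infty)$, so $F_{a_1}^Tv=0$ on $[0,T+2]$. Reflection gives the other half. Repeating (a), a zero interval of radius $T$ eventually covers each bounded interval.

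For (b), take $a'\in(a_1,a_2)$ and fix $t$ with $rt-t_0\ge T$. If $F_{a'}^tv\le s_{a'}$ somewhere, \eqref{eq:dilate} gives the second alternative. Otherwise $F_{a_2}^tv>s_{a'}>s_{a_2}$ everywhere, and a fixed number of further steps gives one.
\end{proof}

\subsection{Layers and Sparsemax weights}

For $z\in\T$ and $t\in\Z$, \emph{layer $t$ seen from $z$} is the measure $\mu_t^z$ on $\R$ with mass $1/m$ at each $y$ for which $z+t\alpha+\sigma y$ is a sampled type modulo one. Every bank appears in every layer, with period $1/\sigma$. For a bank $i$ at position $y_i$ in layer $t$, we read each other bank $j$ at its position $y_j$ in layer $t-1$ nearest to $y_i$. The \emph{debtors} of $i$ are the banks with $w_{ji}>0$.

All statements about weights are made for large $n$ on the event that the empirical distribution function of the types is within $n^{-1/3}$ of the uniform one. This event has high probability, and on it $S_j/n\to1$ uniformly. Moreover, all creditors of $j$ lie within $o(1)$ of $x_j+\alpha$. Indeed, a creditor at a fixed positive distance would force order $n$ banks near $x_j+\alpha$ to have weights of order at least $1/(\tau n)$, and these sum to more than one. By \eqref{eq:w} and \eqref{eq:scale},
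\[
 mw_{ji}=[\lambda_j-\psi_j(y_i-y_j)]_+,\qquad
 \psi_j(u)=\frac m{\tau S_j}\big(f(\alpha)-f(\alpha+\sigma u)\big),
\]
for a normalising constant $\lambda_j$. Here $\psi_j(0)=\psi_j'(0)=0$, and $\psi_j''=3/2+o(1)$ uniformly on an interval that contains any fixed bounded set and the displacements of all creditors of $j$. Assumption~K also bounds $\psi_j(u)$ below by a positive multiple of $u^2$ for $|u|\le1/(2\sigma)$.

We use the following bound on reach, for $R\ge2$:
\begin{equation}\label{eq:reach}
 \begin{gathered}
 \text{if a layer has mass at least one on each of }[y-R,y-1]\text{ and }[y+1,y+R],\\
 \text{then a bank at }y\text{ has all its debtors within distance }R.
 \end{gathered}
\end{equation}
To see this, note that $\psi_j''\ge1$. A debtor at $x>y+R$ would give each bank in $[y+1,y+R]$ a rescaled weight of at least $\frac12\{(x-y)^2-(x-y-1)^2\}>1$, and its row sum would exceed one. The same argument applies to $k_{\rho_t}$.

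\begin{lemma}[Local limits]\label{lem:local}
Suppose that, along a sequence of samples and base points, two consecutive layers converge vaguely to densities $\rho$ and $\rho'$, where $\rho'$ has infinite mass on both half-lines. Then banks in a bounded part of the second layer have their debtors in a bounded part of the first. Uniformly on bounded sets, $mw_{ji}-k_{\rho'}(y_j,y_i)\to0$ and, for continuous $v$,
\[
 \sum_jw_{ji}v(y_j)-\int k_{\rho'}(x,y_i)v(x)\rho(x)\,dx\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:reach}. If $y_j\to x$, then for each $\lambda$,
\[
 \frac1m\sum_i[\lambda-\psi_j(y_i-y_j)]_+\longrightarrow\int[\lambda-\tfrac34(y-x)^2]_+\rho'(y)\,dy .
\]
The limit is jointly continuous in $(\lambda,x)$ and strictly increasing in $\lambda$ where positive. Its root at level one is therefore continuous in $x$, and $\lambda_j$ converges to that root. This gives the convergence of the weights. The last claim follows from vague convergence, since the integrands are equicontinuous with a common compact support.
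\end{proof}

The same continuity shows that the profiles $v_t$ in \eqref{eq:rec} are continuous.

Fix a small $\eta>0$ and cut $\T$ into $\lceil1/(\eta\sigma)\rceil$ equal \emph{arcs}. An arc is \emph{uneven} if its number of banks differs from the mean by more than a fraction $\eta$. Bank $i$ is \emph{typical} if no uneven arc comes within $10\sigma$ of $x_i$ or of $x_i-\alpha$.

\begin{lemma}[Typical banks]\label{lem:typical}
Given $\delta>0$, for small enough $\eta$ and large $n$, every typical bank $i$ has the following properties.
\begin{enumerate}
\item[(a)] Its debtors lie within distance $2$, number at most $5m$, and have $w_{ji}\le1/m$.
\item[(b)] $\sum_j|w_{ji}-k(y_i-y_j)/m|\le\delta/g$.
\item[(c)] $\big|\sum_jw_{ji}(gv(y_j)-b)-(g\,k*v(y_i)-b)\big|\le\delta$ for every $[0,1]$-valued $v$ that is $5g$-Lipschitz on $[y_i-2,y_i+2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:reach}, debtors lie within distance $3$. For a bank $j$ this close and $\lambda\le1$, the normalising sum in the preceding proof involves no uneven arc. It is a Riemann sum within $O(\eta)+o(1)$ of $\int[\lambda-\frac34u^2]_+du$. Thus $\lambda_j=3/4+O(\eta)+o(1)$ and $mw_{ji}=k(y_i-y_j)+O(\eta)+o(1)$. The debtors' arcs are also not uneven. Counting gives (a) and (b), and one more Riemann sum gives (c).
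\end{proof}

We need two facts about counts. First, the expected sum over arcs of the absolute deviations of the counts is $O(n/\sqrt m)$. Hence, in probability,
\begin{equation}\label{eq:count}
 \text{any family of arcs covering a fraction $1-o(1)$ of $\T$ holds $n-o(n)$ banks.}
\end{equation}
Second, consider an event determined by the types in a set of measure $u\le1/2$. Its probability is at most an absolute constant $C_0$ times its probability under a Poisson process of intensity $n$. This holds because the likelihood ratio with $l$ points in the set is $\Pr\{\mathrm{Poi}(n(1-u))=n-l\}/\Pr\{\mathrm{Poi}(n)=n\}$, which is bounded. Poisson tail bounds now give $\kappa=\kappa(\eta)>0$ such that, for any $N$ arcs of total measure at most $1/2$,
\begin{equation}\label{eq:uneven}
 \Pr\{\text{all $N$ arcs are uneven}\}\le C_0e^{-\kappa mN}.
\end{equation}

\subsection{Removing the Dirichlet draw}

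Let $W_a(s)_i=\clip(a+\sum_jw_{ji}(gs_j-b))$ and write $\widehat s=W_a(s)$. Define
\[
 \xi_i=g^2\max_{u\in[-1,1]^n}\sum_jw_{ji}\Big|\sum_l(\Pi_{lj}-w_{lj})u_l\Big| .
\]
Taking $u=(gs-b)/g$ shows that $g\sum_jw_{ji}|B_j(s)-\widehat s_j|\le\xi_i$. Therefore, for every profile $s$,
\begin{equation}\label{eq:hat}
 W_{a-\xi_i}(\widehat s)_i\le\widehat{B(s)}_i\le W_{a+\xi_i}(\widehat s)_i .
\end{equation}

\begin{lemma}[Allocation error]\label{lem:dir}
Condition on the types and let $\gamma<\infty$. If a set $A$ has at most $N$ banks, with at most $N$ debtors in total, then
\[
 \Pr\Big\{\max_{u\in[-1,1]^n}\sum_{j\in A}\Big|\sum_l(\Pi_{lj}-w_{lj})u_l\Big|>N\gamma^{-1/4}\Big\}
 \le4^Ne^{-N\sqrt\gamma/2}.
\]
\end{lemma}

\begin{proof}
The maximum is attained at one of at most $4^N$ choices of signs for the banks and their debtors. For each choice, a row contributes the difference of two centred beta variables, each with parameter sum $\gamma$ or constant. A $\mathrm{Beta}(p,q)$ variable $X$ satisfies $\mathbb Ee^{\theta(X-\mathbb EX)}\le\exp\{\theta^2/(8(p+q+1))\}$ for real $\theta$ \citep{marchal}. By Cauchy--Schwarz, a row's contribution has moment generating function at most $e^{\theta^2/(2\gamma)}$. The rows are independent, so the Chernoff and union bounds give the result.
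\end{proof}

For $\gamma=\infty$ the error is zero. Taking $N=n$ gives $n^{-1}\sum_i|s_i^+-\widehat{s^+}_i|\to0$ in probability. It thus suffices to prove the theorem for the average of $\widehat{s^+}$.

Now suppose that bank $i$ has $w_{ji}\le C/m$ for all $j$, at most $Cm$ debtors, and at most $Cm$ debtors of debtors, for a constant $C\ge1$. Taking $N=Cm$ gives, for fixed $\delta>0$ and large $n$,
\begin{equation}\label{eq:xi}
 \Pr\{\xi_i>\delta\mid\text{types}\}\le e^{-m\sqrt\gamma/4}.
\end{equation}

\subsection{Propagation around the circle}

Fix $\delta>0$, the corresponding $\eta$ from Lemma~\ref{lem:typical}, and an integer $T\ge1$. An arc is \emph{noisy} if it contains a bank $i$ with $\xi_i>\delta$ such that $i$ and all its debtors are typical. For such banks \eqref{eq:xi} applies with $C=10$. Given the types, whether an arc is noisy depends only on the rows of banks within $4\sigma$ of its translate by $-2\alpha$. A fixed fraction of any family of arcs have disjoint sets of such rows. Hence there is $p_n\to0$ with
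\begin{equation}\label{eq:noisy}
 \Pr\{N\text{ given arcs are all noisy}\mid\text{types}\}\le p_n^N .
\end{equation}

The \emph{box} of $z\in\T$ is $\{z+t\alpha+\sigma y:t\in\Z,\ |t|\le T+2,\ |y|\le3T+20\}$. The point $z$ is \emph{open} if its box meets no uneven or noisy arc, and \emph{closed} otherwise. Let $z$ be open and let $v:\R\to[0,1]$ be $g$-Lipschitz. Lemma~\ref{lem:typical} and \eqref{eq:hat} give, by induction on $t\le T$,
\begin{equation}\label{eq:block}
 \widehat s\le v\text{ in layer }0\quad\Longrightarrow\quad
 \widehat{B^t(s)}\le F_{a+2\delta}^tv\ \text{ in layer $t$ for }|y|\le3T+2-2t .
\end{equation}
The same holds with both inequalities reversed and $a-2\delta$ in place of $a+2\delta$.

The \emph{grid from $z$} assigns to the site $(p,q)\in\Z^2$ the point $z+(p+q)T\alpha+(p-q)\sigma$. Say ``near'' for ``at all banks within $(T+1)\sigma$ of''. Suppose $a+2\delta<a_F$ and $T$ comes from Lemma~\ref{lem:line}(a) at $a+2\delta$. Then \eqref{eq:block} with $v(y)=\clip(|y|-T)$ gives
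\begin{equation}\label{eq:step}
 \widehat s=0\text{ near an open site }(p,q)\quad\Longrightarrow\quad
 \widehat{B^T(s)}=0\text{ near }(p+1,q)\text{ and }(p,q+1).
\end{equation}
If instead $a-2\delta>a_F$, the substitution $s\mapsto1-s$ gives a $T$ for which \eqref{eq:step} holds with one in place of zero.

A \emph{trail from $z$} is a sequence of sites in the grid from $z$ that starts at the origin, moves by sup-distance at most one per step, and uses no site more than five times. Its length is its number of entries. A family of arcs \emph{blocks} a trail if it meets the boxes of at least one eighth of the entries. Put $\ell=\lceil\log(1/\sigma)\rceil$. The point $z$ is \emph{clear} for a family if that family blocks no trail from $z$ of length at most $\ell$. It is \emph{forward clear} if this holds for trails in the quadrant $p,q\ge0$. Let $\mathcal C$ be the set of points that are clear for both the uneven and the noisy arcs. Its points are open.

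\begin{lemma}[Open paths]\label{lem:path}
Each $z$ is clear for the uneven arcs with probability $1-o(1)$, and for the noisy arcs with conditional probability $1-o(1)$ given the types, uniformly in $z$. The set $\mathcal C$ is a finite union of intervals whose measure tends to one in probability. With high probability, whenever $z$ is forward clear for both families, $M\ge1$ and $z+2MT\alpha\in\mathcal C$, the grid from $z$ has a path of open sites from $(0,0)$ to $(M,M)$ with steps $(1,0)$ and $(0,1)$.
\end{lemma}

\begin{proof}
\emph{Short trails.} By the Diophantine condition, the portions $|y|=O(\ell)$ of distinct layers $|t|=O(\ell)$ are separated on the circle by much more than $\sigma$. Thus, among sites within $2\ell$ of the origin, each arc meets boundedly many boxes. Each box meets boundedly many arcs. A blocked trail of length $r\le2\ell$ therefore has at least $r/C_1$ arcs of the blocking family among at most $C_1r$ candidates, for a constant $C_1$. There are at most $9^r$ trails and $2^{C_1r}$ subsets of candidates. By \eqref{eq:uneven} and \eqref{eq:noisy}, the probability of a blocked trail of length $r$ from $z$ is at most $\epsilon_n^r$, where $\epsilon_n\to0$. Summing over $r$ proves the first claim.

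As $z$ varies, the list of arcs met by these $O(\ell^2)$ boxes changes $O(\ell^2/\sigma)$ times. So $\mathcal C$ is a finite union of intervals, and its expected measure tends to one by Fubini's theorem.

\emph{Long trails.} The probability that some $z$ has a blocked trail with length in $[\ell,2\ell]$ is $O(\ell^2\sigma^{-1}\epsilon_n^\ell)=o(1)$. A longer blocked trail splits into pieces with lengths in this range, and one piece is blocked. With high probability, then, no trail of length at least $\ell$ from any point is blocked. Work on this event.

\emph{Duality.} Let $U\subset\{0,\dots,M\}^2$ consist of the sites reached from the origin by directed paths whose sites, except perhaps the last, are open. Suppose $(M,M)\notin U$, and let $V$ be its component in the complement of $U$ in the square. Both $V$ and its complement are connected. The edges between them are therefore crossed by a simple dual path from the left or top side of the square to the bottom or right side. Each crossed edge has its right-hand endpoint in $U$. At an eastward or southward step, the crossed edge is directed out of $U$, so that endpoint is closed.

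Along the dual path, $p-q$ starts negative and ends positive. It rises by one at eastward and southward steps and falls by one at the others. If there are $N$ steps, more than $N/2$ therefore have closed right-hand endpoints. Also $N$ exceeds the initial value of $|p-q|$. Hence $N$ exceeds the distance from the first right-hand endpoint to the origin, if the path starts on the left, or to $(M,M)$, if it starts at the top.

Walk along the side from that corner, and then list the right-hand endpoints in order. Each site occurs at most once in the first part and four times in the second. This is a trail in the square, of length at most $2N$, with at least a quarter of its entries closed. One of the two families blocks it. A long trail of this kind has been excluded, and a short one contradicts the assumption on its starting corner. So $(M,M)\in U$, and this site is itself open.
\end{proof}

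\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection*{Survival when $a>\underline a$}

Suppose first that $a>a_F$. Choose $\delta$ with $a-2\delta>a_F$, and choose $T$ so that \eqref{eq:step} holds for ones. By Lemma~\ref{lem:typical}(c), $\widehat{\mathbf1}=1$ near every open point. Let $z'$ lie in the interior of $\mathcal C$. Rotation by $2T\alpha$ has dense orbits, so $z'-2MT\alpha\in\mathcal C$ for arbitrarily large $M$. Lemma~\ref{lem:path} and \eqref{eq:step} give $\widehat{B^{2MT}(\mathbf1)}=1$ near $z'$. Letting $M\to\infty$ gives $\widehat{s^+}=1$ near $z'$. By \eqref{eq:count}, this covers $n-o(n)$ banks.

Suppose next that $a>a_S$. Both $B$ and $W_a$ send the constant profile $a_S$ to $\clip(a)\ge a_S$. Hence $s^+\ge a_S$ and $\widehat{s^+}\ge a_S$. Choose $\delta$ with $a-2\delta>a_S$. Then $s_{a-2\delta}<a_S$, so $F_{a-2\delta}^T$ sends the constant $a_S$ to one for some $T$. The reversed form of \eqref{eq:block} gives $\widehat{s^+}=1$ near every point of $\mathcal C+T\alpha$, and \eqref{eq:count} again applies. This proves (i).

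\subsubsection*{Collapse below the threshold}

Let $a<\underline a$, with $c$ and $J(a+)$ finite and $cJ(a+)<1$. Choose $\delta$ and a seed $\rho$ at $a_1=a+2\delta<\underline a$ with $cH(\rho)<1$. Let $v_t$ be its profiles at $a_1$, and put $\rho_{-1}\equiv1$. Take $T$ from Lemma~\ref{lem:line}(a) and $\eta$ from Lemma~\ref{lem:typical}. Choose $t_1$ so that $v_{t_1}=0$ on $[-T-1,T+1]$ and $\rho_t\equiv1$ for $t\ge t_1-T-2$.

For an integer $R$, cut $[-R,R]$ into intervals of length $1/R$. A trial at $z$ \emph{succeeds} if two conditions hold. In layers $-1,\dots,t_1$, each of these intervals has mass within $R^{-3}$ of its mass under $\rho_t$. In addition, $z+t_1\alpha$ is forward clear for the uneven arcs.

Under Poisson sampling, an interval of length $L$ in a layer holds $\lfloor mL\theta\rfloor$ banks with probability $\exp\{-mL(\theta\log\theta-\theta+1)+o(m)\}$. By Jensen's inequality, the requirements on layers $t<t_1-T-2$ have probability at least $e^{-m(H(\rho)+o(1))}$. The other requirements concern a disjoint part of the circle. They have probability $1-o(1)$, by the law of large numbers and the short-trail bound, which also holds under Poisson sampling. A trial thus succeeds with probability at least $n^{-cH(\rho)-o(1)}$. This remains true if $R=R_n\le\ell$ tends to infinity slowly enough.

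Each trial depends on $O(\ell)$ intervals of the circle, each of length $O(\ell\sigma)$. A greedy choice gives order $1/(\ell^3\sigma)=n^{1-o(1)}$ trials that depend on disjoint sets of total measure at most $1/2$. They are independent under Poisson sampling, so the probability that all fail tends to zero. The comparison with constant $C_0$ gives the same conclusion for $n$ types.

Condition on types with a successful trial $z_n$. Its layers converge vaguely to $\rho_{-1},\dots,\rho_{t_1}$. Lemma~\ref{lem:local} and \eqref{eq:xi} show that, with high probability, $\xi_i\le\delta$ on any fixed bounded part of layers $1,\dots,t_1$. Start from $\widehat{s^+}\le1=v_0$ and apply \eqref{eq:hat} and Lemma~\ref{lem:local} in successive layers. Since $a+\delta<a_1$, we obtain $\widehat{s^+}\le v_t$ on any fixed bounded part of layer $t\le t_1$.

Thus $\widehat{s^+}=0$ near $z=z_n+t_1\alpha$. This point was chosen from the types alone, so with high probability it is also clear for the noisy arcs. Lemma~\ref{lem:path} and \eqref{eq:step} give $\widehat{s^+}=0$ near every point $z+2MT\alpha$ that lies in $\mathcal C$. These points are dense in the interior of $\mathcal C$. By \eqref{eq:count}, $\widehat{s^+}$ vanishes at $n-o(n)$ banks.

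\subsubsection*{Survival above the threshold}

Let $a<\underline a$ and $cJ(a-)>1$, so $c>0$. Choose $\delta$ such that $a_1=a-3\delta$ has $J(a_1)>1/c$, with $1/\infty=0$. Put $a_2=a-2\delta$. Take $T'$ from Lemma~\ref{lem:line}(b) and $\eta$ from Lemma~\ref{lem:typical}.

\medskip\noindent\emph{Step 1: the configurations that occur.}
Let $K=\lfloor1/(\kappa c)\rfloor$. For each fixed $R$, with high probability,
\begin{equation}\label{eq:few}
 \text{no set }\{z+t\alpha+\sigma y:|t|,|y|\le R\}\text{ meets more than $K$ uneven arcs}.
\end{equation}
Indeed, there are $O(1/\sigma)=O(n)$ relevant choices of $K+1$ arcs, and \eqref{eq:uneven} applies.

Next let $\phi$ be continuous with compact support on $\Z\times\R$, and let $\epsilon>0$. The Poisson Laplace functional and Markov's inequality give
\[
 \Pr\Big\{\sum_t\int\phi_t\,d\mu_t^z-\sum_t\int(e^{\phi_t}-1)\,dy>\frac1c+\epsilon\Big\}
 \le C_0e^{-m(1/c+\epsilon)}=o(1/n).
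\]
With high probability this event occurs at none of the points $z=l/n$. Rounding $z$ to such a point shifts the layers by at most $1/m$ and does not change their vague limits.

It suffices to prove convergence along a further subsequence of each subsequence. We may therefore assume that, almost surely, the high-probability statements about types hold eventually, for all integers $R$ and a countable dense family of pairs $(\phi,\epsilon)$. Fix such a sequence of samples. For any base points $z_n$, the layers then have bounded mass on compact sets, so they have vaguely convergent subsequences. For a locally finite measure $\mu$, the convex dual $\sup_\phi\{\int\phi\,d\mu-\int(e^\phi-1)\}$ equals the cost of its density if $\mu$ is absolutely continuous, and is infinite otherwise. Hence
\begin{equation}\label{eq:budget}
 \text{every vague limit of the layers has densities of total cost at most }1/c .
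\end{equation}

Densities of finite cost have infinite mass on both half-lines. By compactness and Lemma~\ref{lem:local}, the hypothesis of \eqref{eq:xi} holds at all banks with one constant $C$. Since $m\sqrt\gamma/\log n\to\infty$, we have $\max_i\xi_i\le\delta$ with high probability. Put $W=W_{a-\delta}$. On this event, \eqref{eq:hat} gives $\widehat{B^N(\mathbf1)}\ge W^{N+1}(\mathbf1)$ for all $N$.

View all layers from $z=0$ as the plane $\Z\times\R$. We construct values $u_t(y)\in[0,1]$ at its banks such that
\begin{equation}\label{eq:sub}
 u_t\le W(u_{t-1})\qquad\text{for all }t\in\Z,
\end{equation}
and $u=1$ except within a bounded distance of uneven arcs. Induction on $N$ then gives $u_t\le W^N(\mathbf1)$ in every layer, and hence $u_t\le\widehat{s^+}$. The fraction of uneven arcs tends to zero in probability, and each affects boundedly many arcs. So \eqref{eq:count} will complete the proof.

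\medskip\noindent\emph{Step 2: isolated clusters.}
Centre a sup-norm square of radius $r_0=T'+20$ on each copy of an uneven arc in the plane. Whenever the $30$-fold dilates of two squares meet, replace the pair by one square containing both, with the centre of one of them and $31$ times the sum of their radii. A square built from $l$ arcs has radius at most $62^{l-1}r_0$. A first square built from more than $K$ arcs would have bounded radius, contrary to \eqref{eq:few}. So each arc takes part in at most $K$ mergers, and the process stabilises. The resulting squares cover the uneven arcs, have bounded integer radii, and have disjoint $30$-fold dilates.

Take one square, of radius $r$. Translate it to occupy layers $1,\dots,2r+1$ and $|y|\le r$. Put $t_1=2r+2$ and $t_2=t_1+1+T'\le3r$. Set $u_0\equiv1$. For $1\le t\le t_2$, set $u_t=W(u_{t-1})$ on $|y|\le10r$ and $u_t=1$ elsewhere.

Among banks with $|y|\le20r$ in layers $1,\dots,t_2+1$, those with $|y|>r+10$ or $t>t_1$ are typical. At a typical bank, $W$ returns one if all banks within distance $2$ in the previous layer pay one, because $a-2\delta+g-b>1$. By induction $u_t=1$ for $|y|>r+10+2t$, and in particular for $|y|>8r$.

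\medskip\noindent\emph{Step 3: every cluster recovers.}
We claim that for large $n$, every square has $u_{t_2}\equiv1$. Otherwise, choose a subsequence of offending squares with the same radius $r$ and convergent layers. Define an environment $\rho$ to equal the limiting densities on $[-R,R]$ in layers $0,\dots,t_1$, and one elsewhere. By \eqref{eq:reach}, for large $R$ this truncation changes no term $k_{\rho_t}(x,y)\rho_{t-1}(x)$ with $|y|\le10r$ and $1\le t\le t_1$. By \eqref{eq:budget}, $H(\rho)<J(a_1)$, so $\rho$ is not a seed at $a_1$. Let $v_t$ be its profiles at $a_1$.

Since $a-\delta>a_1$, Lemma~\ref{lem:local} and induction give $u_t\ge v_t$ for $t\le t_1$ and large $n$. In layer $t_1+1$, Lemma~\ref{lem:typical}(b) and vague convergence bound the unclipped response on $|y|\le10r$ below by
\[
 a-2\delta+\int k(y-x)\big(gv_{t_1}(x)-b\big)\rho_{t_1}(x)\,dx-o(1).
\]
Hence $u_{t_1+1}\ge v_{t_1+1}$ as well.

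Layer $t_1$ has no uneven arc in the dilate, so $\rho_{t_1}$ has mass at most $3$ on intervals of length $2$ there. As $|k'|\le3/2$, the profile $v_{t_1+1}$ is $5g$-Lipschitz on $|y|\le20r$. Lemma~\ref{lem:typical}(c) now gives $u_{t_1+1+t}\ge F_{a_2}^tv_{t_1+1}$ for $t\le T'$. The later profiles of $\rho$ are $F_{a_1}^tv_{t_1+1}$, and $\rho$ is not a seed. Lemma~\ref{lem:line}(b) therefore gives $u_{t_2}\equiv1$, a contradiction.

\medskip\noindent\emph{Step 4: patching.}
Use these values around each square and set $u=1$ everywhere else. Consider a bank with $|y|\le20r$ in layers $1,\dots,t_2+1$ of a square. By \eqref{eq:reach}, its debtors lie in the dilate of that square, so \eqref{eq:sub} holds by Steps~2 and~3. Every other bank is typical and all its debtors have $u=1$, so \eqref{eq:sub} holds there too.

This proves (ii). Parts (iii) and (iv) follow from the substitution $s\mapsto1-s$. \qed

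\subsection{Seed costs and the rate of cooling}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
The profiles in \eqref{eq:rec} are nondecreasing in $a$, so $J$ is nondecreasing.

\emph{Finiteness.} Let $a<\underline a$ and take $T$ from Lemma~\ref{lem:line}(a) at $a$. Set $\rho_1=\Lambda>1$ on $[-T-3,T+3]$, with density one everywhere else. All creditor windows have radius at most one. For $|y|\le T+1$ we have $\int k_{\rho_1}(x,y)\,dx=1/\Lambda$, so $v_1(y)=\clip(a+(g-b)/\Lambda)$. As $\Lambda\to\infty$ this tends to $\clip(a)<b/g$. For large $\Lambda$, therefore, $v_2=\clip(a+\Lambda(gv_1-b))=0$ on $[-T,T]$. By Lemma~\ref{lem:line}(a), this environment is a seed.

\emph{Positivity.} Fix $a<\underline a$, any $\delta>0$ with $a-3\delta>1+b-g$, and the corresponding $\eta$ and $\kappa$. For finite $c>1/\kappa$ we have $K=0$ in Step~1. There are then no uneven arcs, and $u\equiv1$ satisfies \eqref{eq:sub}. Thus $\RR_n^+\to1$ with no assumption on $J$. The collapse argument, which did not use positivity, now forces $J(a+)\ge1/c$. This holds for every $a<\underline a$, so $J>0$ by monotonicity.

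\emph{Small liquidity.} Take $(g,b)=(1+\nu,\nu)$. On the uniform line, the shortfall $d=1-v$ evolves by $d\mapsto\clip(g\,k*d-a)$. Let $\phi(y)=\cos\omega y$ on $I=[-\pi/(2\omega),\pi/(2\omega)]$ and $\phi=0$ elsewhere. Put $\beta=1+\nu/2$.

Choose $\omega\in(0,1)$ so small that $g\int k(u)\cos(\omega u)\,du>\beta$. Then $g\,k*\phi-\beta\phi$ is positive in the interior of $I$ and at its endpoints, so it is at least some $c_1>0$ on $I$. Take $\omega$ also so small that, for all $a\le\nu/4$, a profile with $d\ge\phi$ eventually has $v=0$ on each bounded interval. This is possible by Lemma~\ref{lem:line}(a) at $\nu/4$, because such a profile has $v\le1/2<s_{\nu/4}$ on $|y|\le\pi/(3\omega)$.

If $d\ge\epsilon\phi$ with $a/c_1\le\epsilon\le1$, the next shortfall is at least $\min\{1,\beta\epsilon\}\phi$. Hence $d\ge(a/c_1)\phi$ leads to $d\ge\phi$. For small $a$, set $\rho_1=1-a-a/c_1$ within distance one of $I$, with density one everywhere else. Since $v_1\le1$, we get $v_2\le1-a/c_1$ on $I$. This environment is a seed, and its cost is $O(a^2)$.
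\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By \eqref{eq:scale}, $m_n\to\infty$, and the stated condition is equivalent to $m_n/\log n\to\infty$. If it holds, Theorem~\ref{thm:main} with $c=\infty$ and the positivity of $J^\pm$ give \eqref{eq:both} for $a\notin\{\underline a,\overline a\}$. Those values follow because $\RR_n^\pm$ are nondecreasing in $a$ on each network.

If the condition fails, $m_n/\log n$ tends to a finite $c$ along a subsequence. By Proposition~\ref{prop:cost}, $cJ^+(a+)<1$ for small $a$. For such $a$, Theorem~\ref{thm:main}(ii) gives $\RR_n^+\to0$ along that subsequence.
\end{proof}

\end{document}
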